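# A SHORT PROOF THAT THE TRUE SPLIT MAXIMIZES THE MAXIMAL DATA PILING DISTANCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ahn, Lee, and Yoon (2012) proved that, in the high dimension, low sample size (HDLSS) limit and under a separation condition, the true split of two clusters has the largest maximal data piling distance among all splits that respect a minimum cluster size. We give a short proof under the same condition. For each incorrect split we write down one point in each of the two affine hulls, and a counting identity shows that these points are closer together than the hulls of the true clusters. No optimization problem is solved for an incorrect split, and no search for the worst split is made. Since the two points lie in the convex hulls, the argument also covers maximum margin clustering.

*Key words and phrases:* Affine hull, contrast, high dimension, low sample size data, maximal data piling, maximum margin clustering.

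## 1. Introduction

When variables outnumber observations, two disjoint groups of data vectors in general position have disjoint affine hulls. The gap between the hulls is the maximal data piling (MDP) distance, named after the discriminant direction of Ahn and Marron (2010). Ahn, Lee, and Yoon (2012) cluster high dimension, low sample size (HDLSS) data by seeking the binary split with the widest gap. Their main result, Theorem 1, says that this criterion selects the true split in the limiting geometry of Hall, Marron, and Neeman (2005), provided that the clusters are sufficiently separated.

The original proof solves two optimization problems. First, for an arbitrary split, the best piling direction is found by Lagrange multipliers and elimination among five unknowns, which gives a formula for the distance. Second, the reciprocal of the squared distance is minimized over a hexagon containing the possible class counts, by checking concavity in three directions and evaluating six corners. Terada (2013) and Sarkar and Ghosh (2020) quote the separation condition when comparing MDP clustering with their own methods. We know of no other proof of the theorem.

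In this paper we remove both optimizations. The distance between two sets is at most the length of any segment that joins them, so a single short segment suffices to rule out an incorrect split. We give one formula, (A.2), that supplies such a segment for every incorrect split, and one identity, (A.5), that accounts for the minimum cluster size.

The framework for the argument is familiar. Describing a margin through nearest points of two hulls is standard for the support vector machine (Bennett and Bredensteiner (2000)), and Carmichael and Marron (2017) relate that classifier to the MDP direction. Nakayama, Yata, and Aoshima (2017) find the HDLSS limit of its dual quadratic form under the true labels, which is essentially the calculation we use for the true split. Our contribution is the treatment of the incorrect splits.

Section 2 expresses the MDP distance through contrasts. The theorem is stated in Section 3.1, and Section 3.2 gives some by-products. Section 4 is a brief discussion.

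## 2. The Maximal Data Piling Distance via Contrasts

Let $\mathbf z_1,\ldots,\mathbf z_N\in\mathbb R^d$ be the data vectors. A *split* is an unordered partition of $\{1,\ldots,N\}$ into nonempty sets $A$ and $B$. Its MDP distance is the distance between the affine hulls of $\{\mathbf z_i:i\in A\}$ and $\{\mathbf z_i:i\in B\}$. By the definition of an affine hull,

$$
D^2_{\rm MDP}(A,B)=\min\Big\{\Big\|\sum_{i=1}^N c_i\mathbf z_i\Big\|^2:\ \sum_{i\in A}c_i=1,\ \sum_{i\in B}c_i=-1\Big\}. \tag{2.1}
$$

Each feasible $\mathbf c=(c_1,\ldots,c_N)'$ is a *contrast*, meaning that its entries sum to zero. For a contrast, expanding the squares gives the classical identity

$$
\Big\|\sum_i c_i\mathbf z_i\Big\|^2=-\frac12\sum_{i,j}c_ic_j\|\mathbf z_i-\mathbf z_j\|^2. \tag{2.2}
$$

Thus $D_{\rm MDP}$ depends on the data only through their pairwise distances.

For non-degenerate data, Ahn, Lee, and Yoon (2012) also write the distance as $2/\|\mathbf Z'^{\dagger}\boldsymbol\ell\|$. Here $\mathbf Z$ is the centered $d\times N$ data matrix, $\dagger$ denotes the Moore–Penrose inverse, and $\boldsymbol\ell$ is the $\pm1$ label vector of the split. To see that this agrees with (2.1), note that affine independence gives $\mathbf Z^\dagger\mathbf Z\mathbf c=\mathbf c$ for every contrast. The constraint $\boldsymbol\ell'\mathbf c=2$ then reads $(\mathbf Z'^{\dagger}\boldsymbol\ell)'\mathbf Z\mathbf c=2$. Since $\mathbf Z'^{\dagger}\boldsymbol\ell$ lies in the column space of $\mathbf Z$, the least possible value of $\|\mathbf Z\mathbf c\|$ is $2/\|\mathbf Z'^{\dagger}\boldsymbol\ell\|$. We work only with (2.1).

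## 3. Theoretical Properties

### 3.1. Optimality of the true split

Let $N=m+n$, $\mathcal X=\{1,\ldots,m\}$, and $\mathcal Y=\{m+1,\ldots,N\}$. The observations are independent. Those indexed by $\mathcal X$ are copies of $(X_1,\ldots,X_d)'$, and those indexed by $\mathcal Y$ are copies of $(Y_1,\ldots,Y_d)'$. The sample sizes are fixed while $d\to\infty$, and the assumptions are those of Ahn, Lee, and Yoon (2012).

(a) $E(X_j^4)$ and $E(Y_j^4)$ are bounded by a common constant.

(b) $d^{-1}\sum_{j=1}^d{\rm Var}(X_j)\to\sigma^2$.

(c) $d^{-1}\sum_{j=1}^d{\rm Var}(Y_j)\to\tau^2$.

(d) $d^{-1}\sum_{j=1}^d\{E(X_j)-E(Y_j)\}^2\to\mu^2$.

(e) In some ordering, the variables are $\rho$-mixing for functions dominated by quadratics, in the sense of Hall, Marron, and Neeman (2005).

These conditions enter only through the geometric representation of Hall, Marron, and Neeman (2005), which is also the starting point of the original theorem. It states that, for $i\ne j$ and in probability,

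$$
\frac{\|\mathbf z_i-\mathbf z_j\|^2}{d}\longrightarrow
\begin{cases}
2\sigma^2, & i,j\in\mathcal X,\\
2\tau^2, & i,j\in\mathcal Y,\\
\sigma^2+\tau^2+\mu^2, & \text{otherwise.}
\end{cases} \tag{3.1}
$$

If $\mathbf e_0,\ldots,\mathbf e_N$ are orthonormal, the points

$$
\boldsymbol\zeta_i=\sigma\mathbf e_i+\mu\mathbf e_0\quad(i\in\mathcal X),\qquad
\boldsymbol\zeta_i=\tau\mathbf e_i\quad(i\in\mathcal Y) \tag{3.2}
$$

have exactly these squared distances. We write $\Delta(A,B)$ for their MDP distance. By (2.2), any other realization of the limiting geometry gives the same value.

Call a split *admissible* if $|A|\ge G$ and $|B|\ge G$, where the positive integer $G$ is the minimum cluster size. The following is Theorem 1 of Ahn, Lee, and Yoon (2012), with the uniqueness of the maximizer made explicit. All proofs are in the Appendix.

**Theorem 1.** *Let* (a)–(e) *hold, let $G\le\min\{m,n\}$, and suppose that*

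$$
\mu_0^2:=\mu^2+\frac{\sigma^2}{m}+\frac{\tau^2}{n}>\max\Big\{\Big(\frac1m+\frac1G\Big)\sigma^2,\ \Big(\frac1n+\frac1G\Big)\tau^2\Big\}. \tag{3.3}
$$

*Then the true split maximizes the MDP distance in the large-$d$ limit: $\Delta(\mathcal X,\mathcal Y)=\mu_0$, and $\Delta(A,B)<\mu_0$ for every other admissible split.*

The idea of the proof can be seen in the triangle considered by Ahn, Lee, and Yoon (2012), where $m=2$, $n=G=1$, and $\sigma=\tau=1$. The three MDP distances are the altitudes of the triangle, and the true split has squared altitude $3/2+\mu^2$. For the incorrect split $A=\{1\}$, our construction gives $\mathbf c=(1,-1/2,-1/2)'$, so it bounds the altitude from $\boldsymbol\zeta_1$ by the median from $\boldsymbol\zeta_1$. This median has squared length $3/2+\mu^2/4$. It is shorter than the true altitude exactly when $\mu^2>0$, which is (3.3) in this case.

### 3.2. Some by-products

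Nothing in this subsection is needed for Theorem 1. The first result transfers the theorem from the limiting geometry to the data. It also covers the distance between convex hulls, which is the criterion of maximum margin clustering (Xu et al. (2005)) in its hard margin form.

**Corollary 1.** *Under the conditions of Theorem 1 with $\sigma,\tau>0$, the probability that the true split is the unique admissible maximizer of $D_{\rm MDP}$ tends to one as $d\to\infty$. Both this statement and Theorem 1 remain true when affine hulls are replaced by convex hulls.*

The second result recovers the distance formula from the original proof, and uses it to confirm that (3.3) cannot be weakened in general.

**Proposition 1.** *Let $\sigma,\tau>0$. For any split, with $p=|A\cap\mathcal X|/m$ and $q=|A\cap\mathcal Y|/n$,*

$$
\frac1{\Delta^2(A,B)}=\frac{mp(1-p)}{\sigma^2}+\frac{nq(1-q)}{\tau^2}+\frac{(p-q)^2}{\mu_0^2}. \tag{3.4}
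$$

*If $G<\min\{m,n\}$ and* (3.3) *fails, some incorrect admissible split has $\Delta(A,B)\ge\mu_0$.*

The third result is Theorem 2 of Ahn, Lee, and Yoon (2012), which justifies their use of the singular value decomposition and was also proved with Lagrange multipliers. Yata and Aoshima (2015) obtain the same leading eigenvector from the limiting Gram matrix when the two total variances agree asymptotically, and our argument is of that kind. Recall that the MDP direction $\mathbf v_{\rm MDP}$ is the normalized component of the difference of class means that is orthogonal to all within-class differences.

**Theorem 2.** *Let $\mathbf Z$ be the centered matrix of the points* (3.2), *with first left and right singular vectors $\mathbf u_1$ and $\mathbf v_1$. If $\mu_0^2>(1/m+1/n)\max\{\sigma^2,\tau^2\}$, then $\mathbf u_1=\pm\mathbf v_{\rm MDP}$ and $\mathbf v_1$ is proportional to the centered true label vector.*

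## 4. Discussion

The segment used for Theorem 1 has a simple origin. As the proof of Proposition 1 shows, the shortest segment between the hulls has weights that depend on $\mu_0^2/\sigma^2$ and $\mu_0^2/\tau^2$. We replace these ratios by their threshold values in (3.3), namely $1/m+1/G$ and $1/n+1/G$. The weights then depend only on counts, and the comparison with the true split becomes a counting problem. Since no variance appears in a denominator, the proof of Theorem 1 also applies when $\sigma$ or $\tau$ is zero.

Like the original theorem, our results concern two underlying clusters and the exact maximizer of the criterion. We do not address the successive splits made when there are more than two clusters.

## Appendix

**Proof of Theorem 1.** For a contrast $\mathbf c$, put $Q(\mathbf c)=\|\sum_ic_i\boldsymbol\zeta_i\|^2$ and $t=\sum_{\mathcal X}c_i=-\sum_{\mathcal Y}c_i$. Using (3.2) and then centering within each class, we get

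$$
\begin{aligned}
Q(\mathbf c)&=\sigma^2\sum_{\mathcal X}c_i^2+\tau^2\sum_{\mathcal Y}c_i^2+\mu^2t^2\\
&=\sigma^2\sum_{\mathcal X}\Big(c_i-\frac tm\Big)^2+\tau^2\sum_{\mathcal Y}\Big(c_i+\frac tn\Big)^2+\mu_0^2t^2.
\end{aligned} \tag{A.1}
$$

For the true split the constraint in (2.1) is $t=1$, so $\Delta(\mathcal X,\mathcal Y)=\mu_0$, attained with equal weights within each class.

Now let $\{A,B\}$ be any other admissible split. Let $a_i$ be the indicator of $i\in A$, and let $p$ and $q$ be its averages over $\mathcal X$ and $\mathcal Y$. The split divides at least one class, so $p(1-p)>0$ or $q(1-q)>0$. Take

$$
c_i=\begin{cases}
\Big(\dfrac1m+\dfrac1G\Big)(a_i-p)+\dfrac{p-q}{m}, & i\in\mathcal X,\\[2ex]
\Big(\dfrac1n+\dfrac1G\Big)(a_i-q)-\dfrac{p-q}{n}, & i\in\mathcal Y.
\end{cases} \tag{A.2}
$$

This is a contrast with $t=p-q$. We have $\sum_{\mathcal X}a_i(a_i-p)=\sum_{\mathcal X}(a_i-p)^2=mp(1-p)$, and likewise on $\mathcal Y$. Hence

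$$
F:=\sum_{i\in A}c_i=\Big(\frac1m+\frac1G\Big)mp(1-p)+\Big(\frac1n+\frac1G\Big)nq(1-q)+(p-q)^2. \tag{A.3}
$$

By (A.1), and then (3.3) applied term by term,

$$
Q(\mathbf c)=\sigma^2\Big(\frac1m+\frac1G\Big)^2mp(1-p)+\tau^2\Big(\frac1n+\frac1G\Big)^2nq(1-q)+\mu_0^2(p-q)^2<\mu_0^2F. \tag{A.4}
$$

Since $|A|=mp+nq$ and $|B|=m(1-p)+n(1-q)$, the coefficient of $1/G$ in (A.3) is

$$
mp(1-p)+nq(1-q)=|A|(1-p)(1-q)+|B|\,pq.
$$

The remaining terms of (A.3) add up to $p+q-2pq=1-(1-p)(1-q)-pq$. Therefore, by admissibility,

$$
F=1+\Big(\frac{|A|}{G}-1\Big)(1-p)(1-q)+\Big(\frac{|B|}{G}-1\Big)pq\ \ge\ 1. \tag{A.5}
$$

The contrast $\mathbf c/F$ is feasible in (2.1), so $\Delta^2(A,B)\le Q(\mathbf c)/F^2<\mu_0^2/F\le\mu_0^2$. ∎

**Proof of Corollary 1.** Let $\eta_d$ be the largest absolute difference between the two sides of (3.1) over all $i\ne j$, and put $\epsilon_d=N\eta_d/(2\min\{\sigma^2,\tau^2\})$. Then $\epsilon_d\to0$ in probability. By (2.2) and the first line of (A.1), every contrast satisfies

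$$
\Big|\,d^{-1}\Big\|\sum_ic_i\mathbf z_i\Big\|^2-Q(\mathbf c)\Big|
\le\frac{\eta_d}2\Big(\sum_i|c_i|\Big)^2\le\frac{N\eta_d}{2}\|\mathbf c\|^2\le\epsilon_dQ(\mathbf c).
$$

When $\epsilon_d<1$, minimizing over the feasible set in (2.1) gives $(1-\epsilon_d)\Delta^2\le D^2_{\rm MDP}/d\le(1+\epsilon_d)\Delta^2$ for every split. There are finitely many splits, so the strict inequalities of Theorem 1 give the first claim.

For convex hulls, (2.1) gains the constraints $c_i\ge0$ on $A$ and $c_i\le0$ on $B$. The minimizer for the true split satisfies them. So does (A.2), because it equals $(a_i-p)/G+(a_i-q)/m$ on $\mathcal X$ and $(a_i-q)/G+(a_i-p)/n$ on $\mathcal Y$. Both proofs therefore apply unchanged. ∎

**Proof of Proposition 1.** Let $S$ be the right side of (3.4), which is positive since $A$ and $B$ are nonempty. With $a_i$ and $t$ as above, every contrast satisfies

$$
\sum_{i\in A}c_i=\sum_{\mathcal X}(a_i-p)\Big(c_i-\frac tm\Big)+\sum_{\mathcal Y}(a_i-q)\Big(c_i+\frac tn\Big)+(p-q)t.
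$$

By (A.1) and the Cauchy–Schwarz inequality, $(\sum_Ac_i)^2\le S\,Q(\mathbf c)$, so $\Delta^2\ge1/S$. Now take $t=(p-q)/\mu_0^2$, with $c_i=(a_i-p)/\sigma^2+t/m$ on $\mathcal X$ and $c_i=(a_i-q)/\tau^2-t/n$ on $\mathcal Y$. This contrast has $\sum_Ac_i=Q(\mathbf c)=S$, so $\mathbf c/S$ attains the bound and (3.4) follows.

If (3.3) fails, we may assume by symmetry that $\mu_0^2\le(1/m+1/G)\sigma^2$. Let $A$ consist of $G$ elements of $\mathcal X$. Since $G<\min\{m,n\}$, this split is admissible and incorrect. It has $p=G/m$ and $q=0$, so

$$
\mu_0^2S\le\Big(1+\frac1p\Big)p(1-p)+p^2=1,
$$

that is, $\Delta(A,B)\ge\mu_0$. ∎

**Proof of Theorem 2.** Let $\mathbf r=(\mathbf 1_m'/m,\,-\mathbf 1_n'/n)'$, which is a multiple of the centered true label vector. Every contrast is an orthogonal sum $\mathbf c=\mathbf c_{\mathcal X}+\mathbf c_{\mathcal Y}+t\mathbf r$, where $\mathbf c_{\mathcal X}$ and $\mathbf c_{\mathcal Y}$ are contrasts supported on $\mathcal X$ and $\mathcal Y$. Then (A.1) reads

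$$
\mathbf c'\mathbf Z'\mathbf Z\mathbf c=\sigma^2\|\mathbf c_{\mathcal X}\|^2+\tau^2\|\mathbf c_{\mathcal Y}\|^2+\frac{\mu_0^2}{1/m+1/n}\,\|t\mathbf r\|^2.
$$

Together with $\mathbf Z\mathbf 1_N=\mathbf 0$, this diagonalizes $\mathbf Z'\mathbf Z$. By assumption the last coefficient is strictly the largest, so $\mathbf v_1\propto\mathbf r$. Hence $\mathbf u_1\propto\mathbf Z\mathbf r$, which is the difference of the class means. Since $\mathbf Z'\mathbf u_1\propto\mathbf r$ is constant on each class, $\mathbf u_1$ is orthogonal to all within-class differences. Thus $\mathbf u_1=\pm\mathbf v_{\rm MDP}$. ∎
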